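# A Cubic Law for Marton's Error Exponent of Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marton's error exponent measures the reliability gained by compressing above the rate-distortion function. It can be computed on small alphabets, but little is known about it for continuous sources with memory. This paper treats every log-concave source on $\mathbb R^n$, every difference distortion measure, and every distortion level at which the rate-distortion function is finite. An excess rate of $\delta\le1$ nats per coordinate is shown to give an exponent of at least $c\delta^3/\log^2(e/\delta)$ per coordinate, with $c$ universal. The same quantity is an achievable error exponent above the $\epsilon$-entropy and a strong converse exponent below it. An example shows that the power three cannot be lowered. For squared error, the bound is quadratic up to a logarithm when the distortion per coordinate is at least a fixed fraction of the largest directional variance. The proof uses the dual rate-distortion constraint to split any law near the source into subgaussian pieces that are nearly translates of one another. It relies on two theorems from 2026 preprints: the Kannan–Lovász–Simonovits inequality and the logarithmic Sobolev inequality for subgaussian log-concave measures.

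## I. Introduction

Error exponents quantify how much reliability a given amount of extra rate buys. For lossy source coding, Blahut [1] gave a bound and Marton [2] found the optimal exponent on finite alphabets. Her formula is a non-convex program, and Ahlswede [3] showed that its value can jump. Jitsumatsu [4] computed the inverse function by a two-parameter search. Ye *et al.* [5] used the dual form of the rate-distortion (RD) function to reduce the search to one parameter, and tested the method on discretized Gaussian and Laplacian sources.

Discretization does not extend to long blocks of dependent samples, because the grid grows exponentially. Analytical results are also limited. The exponent has a closed form for memoryless Gaussian and Laplacian sources under squared and absolute error, respectively [6], [7]. The dispersion is known for Gaussian sources with memory under squared error [8], [9]. For general log-concave sources, Bobkov and Madiman [10] proved that the information content concentrates, and the sharp form is in [11]. Kostina [12] applied this concentration to lossy coding as the distortion tends to zero. We know of no earlier positive exponent that holds for all log-concave sources at a fixed distortion, even under squared error.

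We prove such a bound and determine its order up to a logarithmic factor. For every log-concave density $q$ on $\mathbb R^n$ and every difference distortion measure with $R(\Delta,q)<\infty$,
$$E_{\rm M}\big(R(\Delta,q)+\delta n,\Delta,q\big)\ \ge\ \frac{c\,n\,\delta^3}{\log^2(e/\delta)},\qquad 0<\delta\le1 .$$
Neither stationarity of the source nor additivity of the distortion is assumed. The classical examples have exponents of order $\delta^2$, but we construct a source whose exponent is $O(\delta^3)$ per coordinate for $n^{-1/3}\le\delta\le\delta_0$, where $\delta_0$ is a constant.

The main step is a transport inequality. Any two laws within relative entropy $E\le n$ of an isotropic log-concave law differ by a random translation that carries $O(E)$ nats, plus an error of mean square $O(E\log(en/E))$. The use of transport inequalities for coding theorems goes back to Marton [13], and low-information decompositions of measures were developed by Eldan [14], among others. Our decomposition comes from the dual constraint that is decoupled in [5].

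## II. Marton's Error Exponent on $\mathbb R^n$

Logarithms are natural, and $c,C$ denote positive universal constants. We write $h$ for differential entropy, $D$ for relative entropy, $W_2$ for the quadratic Wasserstein distance, and $\gamma_s$ for $N(0,sI)$. The law $q$ conditioned on a set $G$ is $q_G$, so $D(q_G\|q)=-\log q(G)$.

The source has a log-concave density $q$ on $\mathbb R^n$. It is *isotropic* if it has mean zero and identity covariance, which an affine map always achieves. A difference distortion measure is $d(x-y)$, where $d:\mathbb R^n\to[0,\infty]$ is any Borel function. Define
$$R(\Delta,p)=\inf\{I(X;Y):X\sim p,\ \mathbb E\,d(X-Y)\le\Delta\}.$$
Marton's exponent and its inverse are defined as on finite alphabets:
$$E_{\rm M}(R,\Delta,q)=\inf_{p:\,R(\Delta,p)\ge R}D(p\|q),\qquad R_{\rm M}(E,\Delta,q)=\sup_{p:\,D(p\|q)\le E}R(\Delta,p).$$

For block codes, fix a Borel set $A$ of acceptable errors, such as $\{d\le\Delta\}$. A finite codebook *succeeds* if $X-y\in A$ for some codeword $y$. The $\epsilon$-entropy [15] is
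$$R_A(p)=\inf\{I(X;Y):X\sim p,\ X-Y\in A\ \text{a.s.}\}.$$
It equals $R(0,p)$ for $d=\mathbf 1_{A^c}$.

A random vector, or its law, is *$L$-subgaussian* if $\mathbb Ee^{\langle w,X-\mathbb EX\rangle}\le e^{L^2|w|^2/2}$ for all $w$. By Hölder's inequality, these parameters add under sums, whatever the dependence. We often use the Donsker–Varadhan inequality (DV): if $e^{F}$ has mean at most one under the product of the marginals, then $\mathbb EF(X,Y)\le I(X;Y)$.

We also use the following results, in which $q$ is log-concave.

**(F1)** (McCann [16].) Let $(X_0,X_1)$ be the $W_2$-optimal coupling of compactly supported densities $p_0,p_1$. For $0\le\beta\le1$, the law $m$ of $(1-\beta)X_0+\beta X_1$ satisfies
$$D(m\|q)\le(1-\beta)D(p_0\|q)+\beta D(p_1\|q).$$

**(F2)** (Fradelizi, Madiman and Wang [11].) For $\lambda<1$,
$$\log\mathbb E_q\,e^{\lambda(-\log q(X)-h(q))}\le n\big(-\lambda-\log(1-\lambda)\big).$$
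The variational formula for relative entropy then gives $|h(p)-h(q)|\le\sqrt{2nD(p\|q)}+D(p\|q)$.

**(F3)** (The Kannan–Lovász–Simonovits inequality; Bizeul, Klartag and Lehec [17].) If $q$ is isotropic, then $\operatorname{Var}_q f\le C\,\mathbb E_q|\nabla f|^2$.

**(F4)** (OpenAI [18].) If $q$ is $L$-subgaussian, then $\operatorname{Ent}_q(f^2)\le CL^2\,\mathbb E_q|\nabla f|^2$. By the Otto–Villani theorem [19], it follows that $W_2^2(p,q)\le CL^2D(p\|q)$ for all $p$.

## III. Translation Model

We first remove the distortion measure from the problem. Define the *translation cost*
$$T(p,p')=\inf\{I(X;V):X\sim p,\ X+V\sim p'\}.$$
This is a mutual-information analogue of Tao's entropic transport metric [20]. It is unchanged when one invertible affine map is applied to both laws.

**Lemma 1.**

(a) $R(\Delta,p)\le T(p,p')+R(\Delta,p')$ for every difference distortion measure.

(b) $T(p,p'')\le T(p,p')+T(p',p'')$.

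(c) Let $X\sim p$, $X'\sim p'$ and $V$ be jointly distributed, and put $W=X'-X-V$. If $h(p')$ is finite, then for every $s>0$,
$$T(p,p')\le I(X;V)+\frac{\mathbb E|W|^2}{2s}+h(p'*\gamma_s)-h(p').$$

*Proof.* Whenever $Y'$ is generated from $X'$ alone, we have
$$I(X;V,Y')\le I(X;V)+I(X';Y'|V)\le I(X;V)+I(X';Y').\tag{1}$$
For (a), take $X'=X+V$, let $Y'$ be a reproduction of $X'$, and use $Y=Y'-V$. Then $X-Y=X'-Y'$. For (b), let $Y'$ be the second translation.

For (c), let $Z\sim\gamma_1$ be independent of everything else. The translation $V+W+\sqrt sZ$ takes $p$ to $p'*\gamma_s$. Its information about $X$ is at most
$$I(X;V)+I(X;W+\sqrt sZ\,|\,V)\le I(X;V)+\mathbb E|W|^2/(2s).$$
The translation $-\sqrt sZ$ takes $X'+\sqrt sZ$ to $X'$, at cost $I(X'+\sqrt sZ;Z)=h(p'*\gamma_s)-h(p')$. Now apply (b). ∎

The next lemma contains all that we need from (F3).

**Lemma 2.** Let $X\sim q$ be isotropic and log-concave.

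(a) For $0<s\le1$, $\ h(q*\gamma_s)-h(q)\le Cn\sqrt{s\log(e/s)}$.

(b) Suppose $q$ has compact support and $0<\tau\le1$. On a larger probability space, $X=X_1+X_2$, where $X_1$ is centered and $\sqrt{6/\tau}$-subgaussian, and $\mathbb E|X_2|^2\le Cne^{-c/\tau}$.

The proof is in Appendix A. It adapts the comparisons with a Gaussian vector due to Eldan and Lehec [21] and to Bizeul and Klartag [22].

## IV. Subgaussian Decomposition via the Dual Constraint

### A. A Transport Inequality for Log-Concave Sources

We use the squared-error RD problem as an auxiliary tool, whatever the actual distortion measure is. For $L>0$, put
$$k_y(x)=\exp\Big(\frac{\langle x,y\rangle-|y|^2/2}{L^2}\Big).$$
Condition (2) below is the classical optimality condition [23]. It is the continuous form of the constraint $\sum_ia_ie^{-\zeta d_{ij}}\le1$ in [5], with $\zeta=1/(2L^2)$.

**Lemma 3.** Let $p$ have compact support. There is a compactly supported probability measure $\mu$ such that $\Phi=\int k_y\,\mu(dy)$ satisfies
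$$\int\frac{k_y}{\Phi}\,dp\le1\quad\text{for all }y,\qquad\text{with equality on }\operatorname{supp}\mu.\tag{2}$$
Let $(X,Y)$ have law $p(dx)\mu(dy)k_y(x)/\Phi(x)$, and put $p^y=pk_y/\Phi$.

(a) For $y\in\operatorname{supp}\mu$, the posterior $p^y$ has mean $y$ and is $L$-subgaussian. It is log-concave if $p$ is.

(b) $Y$ minimizes $I(X;Y)+\mathbb E|X-Y|^2/(2L^2)$ among all reproductions of $X$.

*Proof.* Maximize $\int\log\Phi\,dp$ over probability measures $\mu$ on the convex hull $K$ of $\operatorname{supp}p$. A maximizer exists by compactness. The derivative towards a point mass gives the inequality in (2) for $y\in K$. Projecting $y$ onto $K$ can only increase $k_y$ on $K$, so the inequality holds for all $y$. The left side of (2) is continuous and has $\mu$-average one, which gives the equality.

Applying (2) at $y+L^2w$ yields
$$\int e^{\langle w,x\rangle}\,dp^y\le e^{\langle w,y\rangle+L^2|w|^2/2}.$$
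This identifies the mean and proves the subgaussian bound. Since $\log\Phi$ is convex, (a) follows.

For any reproduction $Y'$, (2) and DV give $I(X;Y')\ge\mathbb E\log(k_{Y'}(X)/\Phi(X))$, with equality for $Y$. This proves (b). ∎

We call $(X,Y)$ the *$L$-test channel* of $p$ and write $r_L(p)=I(X;Y)$. The next lemma shows that this decomposition is cheap for every law near a log-concave source.

**Lemma 4.** Let $q$ be isotropic, log-concave and compactly supported, and let $0<E\le n$. There is an $L$ with $L^2\le C\log(en/E)$ such that $r_L(p)\le33E$ whenever $D(p\|q)\le2E$.

*Proof.* **Step 1: a subgaussian law near $q$.** Apply Lemma 2(b) with $1/\tau=C\log(en/E)$, where $C$ is large enough that $\mathbb E|X_2|^2\le E$. Put $L_0=2\sqrt{6/\tau}$. Generate $Y$ from $X\sim q$ by the $L_0$-test channel, and let $I=I(X;Y)$. Write $\|\cdot\|$ for the $L^2$ norm.

Since $Y=\mathbb E[X|Y]$, comparison with the reproduction $0$ in Lemma 3(b) gives $I\le\|Y\|^2/(2L_0^2)$. Next, apply DV to $\lambda\langle X_1,Y\rangle-\lambda^2L_0^2|Y|^2/8$ and optimize over $\lambda$. This gives
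$$\mathbb E\langle X_1,Y\rangle\le\tfrac12L_0\sqrt{2I}\,\|Y\|\le\tfrac12\|Y\|^2.$$
Hence
$$\|Y\|^2=\mathbb E\langle X,Y\rangle\le\tfrac12\|Y\|^2+\|X_2\|\,\|Y\|.$$
It follows that $\|Y\|\le2\|X_2\|$ and $I\le E$. Since $I$ is the average of $D(q^Y\|q)$, some posterior $q^\circ$ is $L_0$-subgaussian and satisfies $D(q^\circ\|q)\le E$.

**Step 2: compressing the label.** Put $L=20L_0$ and $\beta=1/20$. Let $(X,Y)$ be the $L$-test channel of $p$, and let $r=r_L(p)$, which is finite.

Given $Y=y$, draw $(U_0,U_1)$ from the $W_2$-optimal coupling of $q^\circ$ and $p^y$, conditionally independently of $X$. Set $M=(1-\beta)U_0+\beta U_1$. We have $\mathbb ED(p^Y\|q)=r+D(p\|q)$, so (F1) gives
$$J:=I(Y;M)\le\mathbb E\,D(P_{M|Y}\|q)\le r/20+2E.\tag{3}$$

We show that $M$ nevertheless determines $Y$ accurately. Define $N$ by
$$Y+N=\big(M-(1-\beta)\mathbb EU_0\big)/\beta .$$
Given $Y$, the vector $N$ is centered and subgaussian with parameter $L+19L_0\le2L$. Let $\hat Y=\mathbb E[Y|M]$ and $m=\mathbb E|Y-\hat Y|^2$, and let $\tilde Y$ be a conditionally independent copy of $Y$ given $M$. Then
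$$\mathbb E|\tilde Y-Y|^2=2m,\qquad I(Y,M;\tilde Y)=J.$$
Because $Y+N$ is a function of $M$ and $\mathbb E[N|Y]=0$,
$$\mathbb E\langle N,\tilde Y-Y\rangle=\mathbb E\langle Y+N,\hat Y\rangle-\mathbb E\langle Y,\hat Y\rangle=\mathbb E|Y|^2-\mathbb E|\hat Y|^2=m.$$
Apply DV to the pair $((Y,M),\tilde Y)$ with the function $\lambda\langle N,\tilde Y-Y\rangle-2\lambda^2L^2|\tilde Y-Y|^2$. This gives $\lambda m-4\lambda^2L^2m\le J$ for all $\lambda$, so $m\le16L^2J$.

Finally, use $\hat Y$ as a competing reproduction of $X$. It satisfies $I(X;\hat Y)\le J$. Since $\mathbb E[X|Y,M]=Y$, it also satisfies $\mathbb E|X-\hat Y|^2=\mathbb E|X-Y|^2+m$. Lemma 3(b) therefore gives
$$r\le J+m/(2L^2)\le9J.$$
Together with (3), this yields $r\le33E$. ∎

The pieces may be far apart, but they have nearly the same shape. Here $\bar f$ denotes the law $f$ translated to have mean zero.

**Lemma 5.** Let $q$ be log-concave and compactly supported, and let $f_0,f_1$ be $L$-subgaussian laws. Then
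$$W_2^2(\bar f_0,\bar f_1)\le CL^2\big(1+D(f_0\|q)+D(f_1\|q)\big).$$

*Proof.* Project onto a hyperplane orthogonal to the difference of the two means. The projection preserves log-concavity and subgaussianity and does not increase relative entropy. The omitted coordinate contributes at most $4L^2$ to any coupling of the centered laws. This already settles $n=1$. After a common translation, we may therefore assume that $f_0$ and $f_1$ are both centered.

Apply Lemma 3 to $q$ with parameter $2L$. Let $y_0$ be a point of least norm in $\operatorname{supp}\mu$, and put $b=|y_0|^2/(32L^2)$. For $f\in\{f_0,f_1\}$, subgaussianity gives $\int k_y\,df\le e^{-3|y|^2/(32L^2)}$. By Jensen's inequality,
$$\int\log\Phi\,df\le-3b.$$
By (2) at $y=0$, the measure $q/\Phi$ has mass at most one. Hence $D(f\|q)+\int\log\Phi\,df\ge0$, and so $3b\le D(f\|q)$.

The posterior $\nu=qk_{y_0}/\Phi$ is log-concave and $2L$-subgaussian. Since $\int\log k_{y_0}\,df=-4b$,
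$$D(f\|\nu)=D(f\|q)+\int\log\Phi\,df+4b\le\tfrac43D(f\|q).$$
Apply (F4) to $\nu$ with $f=f_0$ and $f=f_1$, and use the triangle inequality. ∎

Combining the three lemmas gives the transport inequality.

**Theorem 1.** Let $q$ be isotropic and log-concave on $\mathbb R^n$, let $0<E\le n$, and suppose $D(p\|q),D(p'\|q)\le E$. There are jointly distributed $X\sim p$, $X'\sim p'$ and $V$ such that
$$I(X;V)\le CE,\qquad\mathbb E|X'-X-V|^2\le CE\log(en/E).$$

*Proof.* First assume that $E\ge1$ and that $q$ has compact support, but allow both divergences to be as large as $2E$. Take $L$ from Lemma 4. Draw independent labels $Y,Y'$ from the output laws of the $L$-test channels of $p$ and $p'$. Given the labels, couple $X\sim p^Y$ and $X'\sim p'^{\,Y'}$ optimally, and put $V=Y'-Y$. Then
$$I(X;V)\le I(X;Y,Y')=r_L(p)\le33E.$$
Each posterior has average divergence at most $35E$ from $q$. Lemma 5 therefore gives $\mathbb E|X'-X-V|^2\le CL^2E$.

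For general support, condition all three laws on a large ball. By the chain rule, the divergences are eventually at most $2E$. Restore isotropy by affine maps, which tend to the identity as the ball grows. The resulting triples are tight. Both quantities in the theorem are lower semicontinuous under weak convergence, so a limit point has the required properties.

If $E<1$, apply the result to $j$-fold products with $jE\ge1$, and select one of the $j$ blocks uniformly at random. The blocks of $X$ are i.i.d., so both bounds are divided by $j$. ∎

### B. Bounds on the Exponent and Its Inverse

For $0<E\le n$ and $0<\delta\le1$, put
$$\omega(E)=Cn^{2/3}E^{1/3}\log^{2/3}(en/E),\qquad\kappa(\delta)=\frac{c\,\delta^3}{\log^2(e/\delta)}.$$

**Theorem 2.** Let $q$ be log-concave on $\mathbb R^n$, and suppose $R_0=R(\Delta,q)<\infty$.

(a) For every difference distortion measure, $D(p\|q)\le E\le n$ implies $|R(\Delta,p)-R_0|\le\omega(E)$. Consequently,
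$$R_{\rm M}(E,\Delta,q)\le R_0+\omega(E),\qquad E_{\rm M}(R_0+\delta n,\Delta,q)\ge n\kappa(\delta).$$

(b) Let $d(z)=|z|^2$, $\Delta>0$ and $\operatorname{Cov}(q)\preceq\sigma^2I$. For $0<\delta\le1$, put $\theta=\delta^2\min\{1,\Delta/(n\sigma^2)\}$. Then
$$E_{\rm M}(R_0+\delta n,\Delta,q)\ge\frac{c\,n\,\theta}{\log(e/\theta)}.$$

The next theorem gives the operational counterpart for a single block, so no coding theorem for continuous alphabets has to be assumed.

**Theorem 3.** Let $q$ be log-concave on $\mathbb R^n$, let $A$ be a Borel set with $R_A(q)<\infty$, and let $0<\delta\le1$.

(a) Some codebook with at most $e^{R_A(q)+\delta n}$ words fails with probability at most $e^{-n\kappa(\delta)}$.

(b) Every codebook with at most $e^{R_A(q)-\delta n}$ words succeeds with probability at most $e^{-n\kappa(\delta)}$.

Both theorems follow from Theorem 1 and Lemmas 1 and 2(a). The cubic order comes from balancing $E/s$ against $n\sqrt s$ in Lemma 1(c). Full proofs are in Appendix B.

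## V. Examples and Discussions

### A. Classical Distributions

Consider the two source families tested in [5], at distortion levels where the RD function is positive. The Gaussian source under squared error has exponent $(e^{2\delta}-1)/2-\delta$ per coordinate [6]. The Laplacian source under absolute error has exponent $e^\delta-1-\delta$ [7]. Both are quadratic for small $\delta$. In particular, the dependence on $\delta$ in Theorem 2(b) is optimal up to the logarithm.

Log-concavity cannot be dropped. Let $q=\frac12(\gamma_1+\gamma_4)$, with squared error and $\Delta=n/2$. Then $D(\gamma_4\|q)\le\log2$, while $R(\Delta,\gamma_4)-R(\Delta,q)\ge(n/2-1)\log2$.

### B. A Counterexample to the Quadratic Law

**Theorem 4.** There is a $\delta_0>0$ with the following property. For every $n$ divisible by three, there are a log-concave density $q$ and a convex body $A$ in $\mathbb R^n$ such that, for $d=\mathbf 1_{A^c}$,
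$$R(3/4,q)=0,\qquad R_A(q)\le Cn^{2/3}\log^{2/3}(en).$$
Moreover, for $n^{-1/3}\le\delta\le\delta_0$,
$$E_{\rm M}(\delta n,3/4,q)\le C\delta^3n,$$
and every codebook with at most $e^{\delta n}$ words fails with probability at least $e^{-C\delta^3n}$.

*Proof.* Let $n=3k$. By Kashin's theorem [24], there is an orthogonal $k\times k$ matrix $O$ with $\|y\|_1+\|Oy\|_1\ge c\sqrt k|y|$ for all $y$. Let $a_1,\dots,a_{2k}$ be the rows of $I/\sqrt2$ and $O/\sqrt2$. Then $\sum_ia_ia_i^{\mathsf T}=I$.

Let $U\sim N(0,I_k)$, let the $\xi_i$ be independent standard exponentials, and put
$$X=(U,S),\qquad S_i=\tfrac12\langle a_i,U\rangle^2+\xi_i.$$
The density $q$ of $X$ equals $(2\pi)^{-k/2}e^{-\sum_is_i}$ on the convex set $K=\{s_i\ge\frac12\langle a_i,u\rangle^2\text{ for all }i\}$, so it is log-concave. Define
$$A=\Big\{(u,s)\in K:\ |u|^2\le k,\ \sum_is_i\le5k/2\Big\}.$$
The median of a gamma law is below its mean, so
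$$q(A)\ge\mathbb P(|U|^2\le k)\,\mathbb P\Big(\sum_i\xi_i\le2k\Big)\ge1/4.$$
Thus $R(3/4,q)=0$. Also $R_A(q_A)=0$, so Lemma 1(a) and inequality (6) of Appendix B give $R_A(q)\le\omega(\log4)$.

For $1\le F\le k$, put $t=\sqrt{kF}$ and
$$G=\Big\{|U|^2\ge k+t,\ \sum_i\xi_i\ge2k\Big\}.$$
Stirling's formula for the gamma densities gives $q(G)\ge e^{-C_1F}$.

Fix a shift $(y,z)$, and let $P$ be the probability that $X\in G$ and $X+(y,z)\in A$. Put $r=|y|$. If $P>0$, then $r>0$ and $\sum_iz_i\le0$, because $\sum_iS_i\ge5k/2$ on $G$. We bound $P$ in two ways.

First, the event forces $\langle U,y\rangle\le-(t+r^2)/2$. Hence
$$P\le\exp\big(-(t+r^2)^2/(8r^2)\big).\tag{4}$$

Second, membership in $K$ forces $\xi_i\ge\langle a_i,U\rangle\langle a_i,y\rangle-z_i$ for all $i$. Hence $P\le\mathbb Ee^{-\varphi(U)}$, where
$$\varphi(u)=\sum_i\big(\langle a_i,u\rangle\langle a_i,y\rangle-z_i\big)_+ .$$
The function $\varphi$ is $r$-Lipschitz. By the symmetry of $U$ and Kashin's inequality,
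$$\mathbb E\varphi(U)\ge\tfrac12\sum_i\big(\mathbb E|\langle a_i,U\rangle\langle a_i,y\rangle|-z_i\big)\ge c_1\sqrt k\,r.$$
Gaussian concentration now gives
$$P\le\exp\big(-c_1\sqrt k\,r+r^2/2\big).\tag{5}$$

Use (4) when $r\le k^{1/6}F^{1/3}$ or $r>c_1\sqrt k$, and use (5) otherwise. In every case, $P\le\exp(-c_2k^{2/3}F^{1/3})$.

Take $F=C_2\delta^3n$, with $C_2$ large and then $\delta_0$ small. Then $p=q_G$ satisfies
$$D(p\|q)\le C_1C_2\delta^3n,\qquad\sup_xp(x+A)\le e^{-8\delta n}.$$
If $X\sim p$ and $\mathbb P(X-Y\in A)\ge1/4$, data processing gives $I(X;Y)\ge2\delta n-\log2\ge\delta n$. This proves the bound on $E_{\rm M}$.

Finally, $e^{\delta n}$ translates of $A$ cover at most half of $p$. The failure probability is therefore at least $q(G)/2$. ∎

## VI. Conclusion

Over all log-concave sources and difference distortion measures, the smallest Marton exponent at a fixed small excess rate $\delta$ lies between $c\delta^3/\log^2(e/\delta)$ and $C\delta^3$ per coordinate in high dimension. The lower bound comes with a coding theorem and an exponential strong converse. Two questions remain open. We do not know whether the logarithmic factor is necessary. The distortion measure in Theorem 4 is not a sum over coordinates, and we do not know whether additive measures can also force the cubic order.

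## Appendix A. Proof of Lemma 2

We may assume that $q$ has compact support. For part (a), the general case follows by truncation, since $h(q*\gamma_s)-h(q)=I(X+\sqrt sZ;Z)$ is weakly lower semicontinuous.

*1) Stochastic localization.* Eldan's process [25] is a martingale of densities $q_t$ with $q_0=q$, driven by a Brownian motion $B$. Let $m_t$ and $\Sigma_t\succ0$ be the mean and covariance of $q_t$. The density $q_t$ is proportional to $q(x)e^{\langle v_t,x\rangle-\langle Q_tx,x\rangle/2}$ for some vector $v_t$, where $Q_t=\int_0^t\Sigma_u^{-1}du$. Moreover,
$$dm_t=\Sigma_t^{1/2}dB_t,\qquad d\Sigma_t=\sum_i\Sigma_t^{1/2}K_i\Sigma_t^{1/2}\,dB_{i,t}-\Sigma_t\,dt.$$
Here $K_i=\mathbb E[\eta_i\eta\eta^{\mathsf T}]$, where $\eta$ is the isotropic normalization of a sample from $q_t$.

For a unit vector $u$, put $K(u)=\mathbb E[\langle\eta,u\rangle\eta\eta^{\mathsf T}]$. By Cauchy–Schwarz and (F3),
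$$\|K(u)\|_{\rm HS}^2=\mathbb E\big[\langle\eta,u\rangle\langle K(u)\eta,\eta\rangle\big]\le C\|K(u)\|_{\rm HS}.$$
Hence $\sum_iK_i^2\preceq CI$.

Let $k$ be an integer with $|k|\ge2$, and work in an eigenbasis of $\Sigma_t$ with eigenvalues $\lambda_j$. The second-order Itô term of $\operatorname{tr}\Sigma_t^k$ is
$$\frac k2\sum_{i,j,l}\lambda_j\lambda_l\frac{\lambda_j^{k-1}-\lambda_l^{k-1}}{\lambda_j-\lambda_l}(K_i)_{jl}^2\le\frac{k(k-1)}4\sum_{i,j,l}(\lambda_j^k+\lambda_l^k)(K_i)_{jl}^2\le Ck^2\operatorname{tr}\Sigma_t^k.$$
Thus $e^{-C_0k^2t}\operatorname{tr}\Sigma_t^k$ is a nonnegative local supermartingale, and $\mathbb E\operatorname{tr}\Sigma_t^k\le ne^{C_0k^2t}$.

Fix $0<\tau\le1$, and put $\bar\Sigma=\tau^{-1}\int_0^\tau\Sigma_t\,dt$. For $t\le\tau$, each of the following has expectation at most $Cne^{-c/\tau}$:

- the sum of the eigenvalues of $\Sigma_t$ that exceed $e$;
- the sum of the eigenvalues of $\bar\Sigma$ that exceed $e$;
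- the number of eigenvalues of $\Sigma_t$ below $1/e$.

To see this, use the moment bound with $|k|=\lfloor1/(2C_0\tau)\rfloor$, together with convexity of the trace power for $\bar\Sigma$. If this integer is less than two, the claims follow from $\mathbb E\operatorname{tr}\Sigma_t\le n$.

*2) Part (b).* Given the path up to time $\tau$, draw $X\sim q_\tau$.  Then $X\sim q$. Operator convexity of the inverse gives $Q_\tau^{-1}\preceq\bar\Sigma/\tau$. By strong log-concavity of $q_\tau$, the conditional Laplace transform of $X-m_\tau$ at $w$ is therefore at most $e^{\langle\bar\Sigma w,w\rangle/(2\tau)}$.

Let $\Pi_t$ and $\bar\Pi$ be the spectral projections of $\Sigma_t$ and $\bar\Sigma$ onto the eigenvalues exceeding $e$. Put
$$X_2=\int_0^\tau\Pi_t\Sigma_t^{1/2}dB_t+\bar\Pi(X-m_\tau),\qquad X_1=X-X_2.$$
The first two eigenvalue estimates give $\mathbb E|X_2|^2\le Cne^{-c/\tau}$, after decreasing $c$ to absorb a factor $1/\tau$. Conditioning on the path and then using the exponential martingale shows that $X_1$ is centered and subgaussian, with squared parameter $e/\tau+e\tau\le6/\tau$.

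*3) Part (a).* Write $q*\gamma_s=e^{-\psi}$. Then $0\preceq\nabla^2\psi\preceq I/s$. Let $X^*\sim q$ be independent of the construction above, and put
$$Y=X^*+\sqrt{s/\tau}\,B_\tau,\qquad H=s\nabla^2\psi(Y).$$
Let $Y'=X+\sqrt sZ$, with $X\sim q_\tau$ as in part (b) and $Z$ independent. Both $Y$ and $Y'$ have density $e^{-\psi}$. Convexity of $\psi$ and integration by parts give
$$\mathbb E\langle\nabla\psi(Y),m_\tau\rangle=\mathbb E\langle\nabla\psi(Y),Y'\rangle\le\mathbb E\langle\nabla\psi(Y),Y\rangle=n.$$

By Gaussian integration by parts, the left side equals
$$(s\tau)^{-1/2}\int_0^\tau\mathbb E\operatorname{tr}(H\Sigma_t^{1/2})\,dt.$$
Since $0\preceq H\preceq I$, the third eigenvalue estimate bounds this from below by $\sqrt{\tau/(es)}\,(\mathbb E\operatorname{tr}H-Cne^{-c/\tau})$. Choosing $1/\tau=C\log(e/s)$ gives
$$\mathbb E\operatorname{tr}H\le Cn\sqrt{s\log(e/s)}.$$
De Bruijn's identity states that $\frac d{ds}h(q*\gamma_s)=\mathbb E\operatorname{tr}H/(2s)$. Since $h(q*\gamma_s)\to h(q)$ as $s\to0$, integration proves (a). ∎

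## Appendix B. Proof of Theorems 2 and 3

*1) Theorem 2(a).* We show that for every log-concave $q$ and $0<E\le n$,
$$D(p\|q),\,D(p'\|q)\le E\quad\Longrightarrow\quad T(p,p')\le\omega(E).\tag{6}$$
By affine invariance, assume that $q$ is isotropic. The density $q*\gamma_s$ is log-concave, and $D(p'*\gamma_s\|q*\gamma_s)\le E$. Two applications of (F2), together with Lemma 2(a), give
$$h(p'*\gamma_s)-h(p')\le Cn\sqrt{s\log(e/s)}+C\sqrt{nE},\qquad0<s\le1.$$
Put $\ell=\log(en/E)$. Theorem 1 and Lemma 1(c) then yield
$$T(p,p')\le C\Big(\frac{E\ell}{s}+n\sqrt{s\log(e/s)}+\sqrt{nE}\Big).$$
Take $s=(E/n)^{2/3}\ell^{1/3}$. Then $s\le1$ and $\log(e/s)\le\ell$, which proves (6).

Lemma 1(a), applied in both directions, gives $|R(\Delta,p)-R_0|\le\omega(E)$. If the constant in $\kappa$ is small enough, then
$$E=n\kappa(\delta)\quad\text{satisfies}\quad\omega(E)+2E<\delta n.\tag{7}$$
No $p$ with $D(p\|q)\le E$ can therefore reach the rate $R_0+\delta n$.

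*2) Theorem 2(b).* Let $D(p\|q)\le E=cn\theta/\log(e/\theta)$. Apply Theorem 1 with $p'=q$ in isotropic coordinates, and map back by an affine map whose linear part has norm at most $\sigma$. For small $c$, this gives
$$I(X;V)\le\delta n/4,\qquad w:=\big(\mathbb E|X'-X-V|^2\big)^{1/2}\le\delta\sqrt\Delta/8.$$

Put $\Delta'=(\sqrt\Delta-w)^2$. If $Y'$ reproduces $X'$ with distortion at most $\Delta'$, then $Y'-V$ reproduces $X$ with distortion at most $\Delta$. By (1),
$$R(\Delta,p)\le\delta n/4+R(\Delta',q).$$

To bound the last term, first describe $X'$ at distortion $\Delta$, and then describe the residual at distortion $\Delta'$. The Gaussian upper bound on the RD function of the residual gives
$$R(\Delta',q)\le R_0+\frac n2\log\frac\Delta{\Delta'}\le R_0+\delta n/4.$$
Thus $R(\Delta,p)<R_0+\delta n$.

*3) Theorem 3.* Take $E$ as in (7), and put $\Lambda=R_A(q)+\omega(E)$.

For (a), choose codewords greedily. Suppose that the uncovered set $G$ has $q(G)>e^{-E}$. Theorem 2(a) gives $R_A(q_G)\le\Lambda$. If $X\sim q_G$ and $X-Y\in A$ almost surely, the posterior given $Y=y$ is carried by $y+A$. Therefore
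$$I(X;Y)\ge-\log\sup_yq_G(y+A).$$
So some translate of $A$ covers a fraction at least $e^{-\Lambda}/2$ of $G$. After at most $\lceil2Ee^\Lambda\rceil\le e^{\Lambda+2E}$ steps, the uncovered probability is at most $e^{-E}$. By (7), the codebook has the required size.

For (b), suppose that a codebook $\mathcal C$ succeeds on a set $G$ with $q(G)\ge e^{-E}$. Mapping each point of $G$ to a successful codeword shows that $R_A(q_G)\le\log|\mathcal C|$. Theorem 2(a) and (7) then give
$$\log|\mathcal C|\ge R_A(q)-\omega(E)>R_A(q)-\delta n.\qquad∎$$
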